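# POSTERIOR RATES OF CONVERGENCE IN ASYMPTOTICALLY EQUIVALENT MODELS

Claude

*Autonomous unpublished manuscript*

We ask when every prior on a Sobolev ball of smoothness $p>1/2$ has the same pointwise posterior rates in nonparametric regression as in the normal means model. The models are asymptotically equivalent throughout this range, but that is not enough. For uniform random design, the rates agree if and only if $p>7/12$. For equispaced design, they agree if and only if $p\ge(1+\sqrt{17})/8$.

## 1. Introduction

Much of the theory of nonparametric Bayes procedures is worked out for infinitely many normal means, that is, in white noise. The usual justification is that this model is asymptotically equivalent to regression; see Brown and Low (1996), Brown, Cai, Low and Zhang (2002) and Reiß (2008). On a Sobolev ball, equivalence holds for both random and equispaced design when $p>1/2$. It matches each procedure in one model with some procedure in the other. It does not say that the two posteriors behave alike at a given true parameter.

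Shen and Wasserman (2001, Section 6) found the pointwise rates of a truncated Gaussian prior for normal means. They suspected, on the grounds of equivalence, that the rates carry over to regression. Yoo, Rivoirard and Rousseau (2018) carried over supremum norm rates for spike-and-slab priors and noted the lack of a general theorem. The upper bounds of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001), and the lower bounds of Castillo (2008), can be applied to both models. However, they rest on sufficient conditions and do not identify the rate of an arbitrary prior.

We ask the question for all priors at once: how much smoothness forces the rates to agree? The answer is

$$p>\frac7{12}\quad\text{(random design)},\qquad p\ge\frac{1+\sqrt{17}}8\approx0.640\quad\text{(equispaced design)}.\tag{1.1}$$

Both conditions are sharp, including the endpoints. Thus the suspicion is correct for every prior in the range $p\ge1$ considered by Shen and Wasserman, but it does not follow from asymptotic equivalence.

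The proof compares the posterior odds of a set far from the truth against a set near it. Discarding a few observations shifts these odds toward the far set. We determine when that shift absorbs the difference between the models.

Section 2 fixes notation and Section 3 gives three bounds on the odds. Section 4 proves that (1.1) is sufficient and gives a recipe for counterexamples. Sections 5 and 6 prove necessity, and Section 7 has closing remarks. The longest argument, which produces the value $7/12$, is in the Appendix.

Several tools are borrowed. Gaussian interpolation and Lindeberg replacement for log partition functions are familiar from spin glasses [Talagrand (2011), Carmona and Hu (2006)]. Dyadic Gaussian couplings were used for equivalence by Nussbaum (1996) and Brown, Cai, Low and Zhang (2002). Mixtures with random signs come from minimax testing [Ingster and Suslina (2003)]. Barron, Schervish and Wasserman (1999) used a mixture that imitates the truth to mislead a posterior.

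## 2. Notation

Let $\psi_1=1$, $\psi_{2j}(x)=\sqrt2\sin(2\pi jx)$ and $\psi_{2j+1}(x)=\sqrt2\cos(2\pi jx)$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and $\hat\eta_j=(\eta,\psi_j)$. For $p>1/2$ and $M>0$, the parameter space is the set of continuous functions

$$\Omega_M=\Big\{\eta;\ \sum_j j^{2p}\hat\eta_j^2<M\Big\}.$$

With independent $e_i\sim N(0,1)$ and $X_i\sim U(0,1)$, the three models are

- (W) $Y_j=\hat\eta_j+n^{-1/2}e_j$ for $j\ge1$;
- (R) $Y_i=\eta(X_i)+e_i$ for $i\le n$, with the $X_i$ observed;
- (D) $Y_i=\eta(i/n)+e_i$ for $i\le n$.

The true value is $\theta\in\Omega_M$. We use the coordinate $h=\eta-\theta\in H=\Omega_M-\theta$. Given the design, the log-likelihood ratio is $\ell_n(h)=\xi(h)-c(h,h)/2$, where $\xi$ is a centered Gaussian process with covariance $c$ equal to

$$c^W(h,h')=n(h,h'),\qquad c^R(h,h')=\sum_i(hh')(X_i),\qquad c^D(h,h')=\sum_i(hh')(i/n).$$

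For a finite measure $\mu$ on $H$, put $m_n(\mu)=\int e^{\ell_n}d\mu$. Superscripts indicate the model.

Let $\langle\cdot\rangle$ denote the average over independent draws $h_1,h_2,\dots$ from the posterior $e^{\ell_n}d\mu/m_n(\mu)$. We recall two standard consequences of Gaussian integration by parts. Along a segment of covariances $c+s\dot c$, with $\dot c_{ab}=\dot c(h_a,h_b)$ and bounded $\Theta=\Theta(h_1,\dots,h_j)$,

$$\frac d{ds}E\log m_n(\mu)=-\tfrac12E\langle\dot c_{12}\rangle,\tag{2.1}$$

$$\frac d{ds}E\langle\Theta\rangle=E\Big\langle\Theta\Big(\sum_{a<b\le j}\dot c_{ab}-j\sum_{a\le j}\dot c_{a,j+1}+\tfrac{j(j+1)}2\dot c_{j+1,j+2}\Big)\Big\rangle.\tag{2.2}$$

Since $p>1/2$, all our Gaussian processes are bounded on $H$ and their suprema have Gaussian tails. This justifies the differentiations here and below. We also need the following coupling.

**THEOREM 1** [Komlós, Major and Tusnády (1975)]. *There are absolute constants $C_1,C_2>0$ such that $X_1,\dots,X_n$ can be coupled with a Brownian bridge $\mathbb B$ so that, for all $y>0$,*

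$$P\Big(\sup_x\big|\#\{i;X_i\le x\}-nx-\sqrt n\,\mathbb B(x)\big|>C_1\log n+y\Big)\le C_1e^{-C_2y}.$$

A prior $\pi$ is a Borel probability on $\Omega_M$ that does not depend on $n$. As in Shen and Wasserman (2001), $\varepsilon_n$ is a *rate* at $\theta$ if $\pi(\|h\|>K_n\varepsilon_n|Y^n)\to0$ in probability whenever $K_n\to\infty$. A positive sequence is *regular* if it is nonincreasing and $\varepsilon_n/\varepsilon_{2n}$ is bounded. The *rates agree* in two models if, for every prior and every $\theta\in\Omega_M$, the models have the same regular rates.

We write $a\preceq b$ for $a\le Cb$ and $a\sim b$ for $a\preceq b\preceq a$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. Finally,

$$\rho_n=n^{-2p/(4p+1)}$$

is the minimax testing rate. It satisfies $n\rho_n^{2+1/(2p)}=1$.

## 3. Bounds on the posterior odds

Let $F\subset\{\|h\|>r\}$ and $N\subset\{\|h\|\le r/4\}$ be subsets of $H$. Let $\mu$ be a finite measure on $F\cup N$ that charges both. For a bounded function $\phi$, define

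$$O_n(\phi)=\frac{\int_Fe^{\ell_n+\phi}d\mu}{\int_Ne^{\ell_n}d\mu},\qquad\Pi_n(\phi)=E\,\frac{O_n(\phi)}{1+O_n(\phi)}.$$

Then $\Pi_n$ increases with $\phi$, and $\Pi_n(\phi+C)\le e^C\Pi_n(\phi)$ for $C\ge0$. Constants in this section depend only on $p$ and $M$.

The first lemma measures the effect of discarding $\Delta$ observations.

**LEMMA 1.** *Let $k\ge1$ be an integer, $\Delta=\lfloor n/(3\sqrt k)\rfloor$ and $n'=n-\Delta$. Put $\phi_0(h)=\Delta(\|h\|^2/4-2Mk^{-2p})$. Then*

$$\Pi^W_n(\phi+\phi_0)\le2\,\Pi^W_{n'}(\phi)^{1/2}.$$

PROOF. Write $\ell_n(h)=\sum_j\{B_j(n)\hat h_j-n\hat h_j^2/2\}$ with independent Brownian motions $B_j$. Let $O=O_n(\phi+\phi_0)$. Let $O'$ be the same odds with $n$ replaced by $n'$ in the terms $j>k$. Let $O''$ be $O_{n'}(\phi)$ with $B_j(n)$ in place of $B_j(n')$ for $j\le k$.

Condition on the variables in $O'$. Then $O/O'$ is the ratio of an average over $F$ to an average over $N$ of likelihood ratios $L(h)$. These satisfy $EL(h)=1$ and $EL(h)^{-1}\le e^{\Delta\|h\|^2}$. By the Cauchy–Schwarz and Jensen inequalities, the conditional mean of $\sqrt O$ is at most $(e^{\Delta r^2/16}O')^{1/2}$.

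Since $\sum_{j>k}\hat h_j^2\le4Mk^{-2p}$, we have $\phi_0(h)-\frac\Delta2\sum_{j\le k}\hat h_j^2\le-\Delta r^2/4$ on $F$. Hence $O'\le e^{-\Delta r^2/4+\Delta r^2/32}O''$, and so

$$\Pi_n^W(\phi+\phi_0)\le E\min(1,\sqrt O)\le E\min(1,\sqrt{O''}).$$

The density of $N(0,nI_k)$ with respect to $N(0,n'I_k)$ has second moment $\{1-(\Delta/n')^2\}^{-k/2}\le2$. By Cauchy–Schwarz, the right side is at most $\{2E\min(1,O_{n'}(\phi))\}^{1/2}\le2\Pi_{n'}^W(\phi)^{1/2}$. □

The next two lemmas bound the cost of changing the model.

**LEMMA 2.** *Let $w(h)=C(n^{1-p}\|h\|+1)$ with $C$ large. Then $\Pi_n^D(\phi)\le\Pi_n^W(\phi+w)$, and the same holds with D and W interchanged.*

PROOF. The covariances $c^D$ and $c^W$ coincide on frequencies below $n/2$. The remaining part of any $h\in H$ has $L_2$ norm $O(n^{-p})$. Its empirical norm is also $O(n^{-p})$, by Cauchy–Schwarz within each residue class of frequencies modulo $n$. Therefore $|c^D-c^W|(h,h')\le\{w(h)+w(h')\}/4$.

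Move linearly from one covariance to the other while replacing $\phi$ by $\phi+sw$. By (2.2) and the symmetry of the draws, the derivative of $E\langle1_F\rangle$ is

$$E\langle1_F(h_1)1_N(h_2)\{\dot c_{23}-\dot c_{13}+w(h_1)\}\rangle\ge\tfrac14E\langle1_F(h_1)1_N(h_2)\{3w(h_1)-w(h_2)-2w(h_3)\}\rangle.$$

This is nonnegative because $\inf_Fw\ge\sup_Nw$. □

**LEMMA 3.** *Let $7/12<p\le3/4$. Suppose that $\|h\|\le\rho$ on $F\cup N$, where $\rho_n\le\rho\le n^{-1/5}$, and put $\sigma=n\rho^{2+1/(2p)}$. There is a constant $\gamma>0$ such that, for all real $\lambda$ and all $\tau>0$,*

$$\Pi_n^R(\lambda)\le\Pi_n^W(\lambda+\tau)+Cn^{-\gamma}(1+\sigma/\tau).$$

*The same holds with R and W interchanged.*

The proof is given in the Appendix.

## 4. General results

### 4.1. Agreement of rates

**THEOREM 2.** *The rates agree in W and R if $p>7/12$. They agree in W and D if $p\ge(1+\sqrt{17})/8$.*

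PROOF. The balls decrease with $p$, so we may assume $p\le3/4$. Suppose a regular sequence $\varepsilon_n$ is not a rate in one of the two models. Then there is $r=r_n$ with $r_n/\varepsilon_n\to\infty$ such that $E\pi(\|h\|>r|Y^n)$ is bounded away from $0$ along a subsequence.

Take $F=\{\|h\|>r\}$, $N=\{\|h\|\le r/4\}$ and $\mu=\pi|_{F\cup N}$. If $\pi(N)=0$ infinitely often, then $\varepsilon_n$ is a rate in neither model. Otherwise $\Pi_n(0)\succeq1$ in the first model along the subsequence. It suffices to find $n'\in[n/2,n]$ with $\Pi_{n'}(0)\succeq1$ in the second. Indeed, $E\pi(N^c|Y^{n'})\ge\Pi_{n'}(0)$, and $r_n/\varepsilon_{n'}\to\infty$ by regularity. This remains true if $F$ is replaced by a subset.

*Equispaced design.* Use Lemma 1 with $k=\lceil\rho_n^{-1/p}\rceil$, so that $\Delta\sim\rho_n^{-2}$ and $\Delta k^{-2p}\preceq1$. The hypothesis says $4p^2-p-1\ge0$, which is equivalent to $n^{1-p}\le\rho_n^{-1}$. Hence $w\le\phi_0+C$. Lemmas 1 and 2 give

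$$\Pi_n^D(0)\le\Pi_n^W(w)\preceq\Pi_{n'}^W(0)^{1/2},\qquad\Pi_n^W(0)\le2\Pi_{n'}^W(-\phi_0)^{1/2}\preceq\Pi_{n'}^D(0)^{1/2}.$$

*Random design.* Divide the range of $\|h\|$ into $[0,\rho_n]$, $(n^{-1/5},\infty)$ and a fixed number of intermediate intervals $(\rho',\rho]$ with a common ratio $\rho/\rho'\le n^{\gamma/4}$. Along a further subsequence, we may restrict $F$ to one of these ranges and keep $\Pi_n(0)\succeq1$.

CASE 1. On $[0,\rho_n]$, apply Lemma 3 with $\sigma=\tau=1$ and take $n'=n$.

CASE 2. On $(\rho',\rho]$, use Lemma 1 with $k=\lceil(16M/\rho'^2)^{1/(2p)}\rceil$. Then $\phi_0\ge\tau\equiv\Delta\rho'^2/8$ on $F$, and $\sigma/\tau\preceq n^{3\gamma/4}$. By Lemmas 1 and 3,

$$\Pi_n^R(0)\le\Pi_n^W(\tau)+o(1)\le2\Pi_{n'}^W(0)^{1/2}+o(1),$$

$$\Pi_n^W(0)\le2\Pi_{n'}^W(-\tau)^{1/2}\le2\{\Pi_{n'}^R(0)+o(1)\}^{1/2}.$$

CASE 3. Suppose $\|h\|>n^{-1/5}$ on $F$. The variables $\xi(\psi_j)$ and $(c^R-c^W)(\psi_j,\psi_{j'})$ have second moments $O(n)$, uniformly in $j,j'$. Since $\sum j^{-2p}<\infty$, Cauchy–Schwarz gives $\sup_H|\ell_n(h)+n\|h\|^2/2|=O_P(\sqrt n)$ in both models.

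Let $\bar O_n$ be the odds computed with $-n\|h\|^2/2$ in place of $\ell_n$. Then $\Pi_n(0)\succeq1$ implies $\log\bar O_n\ge-C\sqrt n$. For $n'=\lceil n/2\rceil$ we have $\log\bar O_{n'}-\log\bar O_n\succeq n^{3/5}$. Hence $\Pi_{n'}(0)\to1$ in both models. □

**COROLLARY 1.** *Let $p\ge1$ be an integer and $d>p+1/2$. Let $\pi$ be the law of independent $\hat\eta_j\sim N(0,j^{-2d})$, conditioned on $\Omega_M$. Suppose $\theta\in\Omega_M$ and $\hat\theta_j\sim j^{-bd-1/2}$, where $p/d<b<1-1/(2d)$. In both regression models, $n^{-b/2}$ is a rate and no sequence $o(n^{-b/2})$ is a rate.*

PROOF. The statement for W is given by Theorems 6 and 7 of Shen and Wasserman (2001). If $\delta_n\to0$, then $\delta_nn^{-b/2}$ is dominated by the regular sequence $n^{-b/2}\sup_j\delta_j\min(1,j/n)=o(n^{-b/2})$. Now apply Theorem 2. □

REMARK. Taking $b<2p/(2p+1)$ confirms the suboptimality conjectured at the end of Section 5 of that paper. Castillo (2008) proved related lower bounds for untruncated Gaussian priors.

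### 4.2. Disagreement of rates

From here through Section 6, $\theta=0$. Let $\varepsilon_n=n^{-a}(\log n)^{-b}=o(\rho_n)$, with $0<a<1/2$ and $b\ge0$. We build a single prior from the following pieces, given for all large $n$.

Let $\nu_n$ and $\tilde\nu_n$ be probabilities, each supported on $\exp\{o(n\varepsilon_n^2)\}$ functions with norms in $[\varepsilon_n/2,2\varepsilon_n]$. Let $G_n$ be the law of $\sum_i\pm g_i$ with independent fair signs, where $\sum_i\|g_i\|^2\sim\rho_n^2$. We require that $\nu_n$ and the convolution $\tilde\nu_n*G_n$ be supported in $\Omega_M$.

**LEMMA 4.** *Let $\mathcal M$ be R or D. If it is D, assume that $\nu_n$ is supported on constant functions. Suppose that:*

(i) *For both $c^W$ and $c^{\mathcal M}$ at sample size $n$, the $g_i$ are orthogonal to each other and to the support of $\tilde\nu_n$. Also, $\sum_iEc^{\mathcal M}(g_i,g_i)^2=O(1)$.*

(ii) *$m_t^W(\tilde\nu_n)/m_t^W(\nu_n)=O_P(\log n)$ whenever $t\sim n$.*

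(iii) *$(\log n)^{-2}m_n^{\mathcal M}(\tilde\nu_n)/m_n^{\mathcal M}(\nu_n)\to\infty$ in probability.*

*Then there are a prior and a constant $\kappa>0$ such that $\varepsilon_n$ is a rate in W, while in $\mathcal M$*

$$\pi(\|\eta\|\ge\kappa\rho_n|Y^n)\to1\quad\text{in probability along a subsequence.}\tag{4.1}$$

PROOF. By (i), $m(\tilde\nu_n*G_n)=m(\tilde\nu_n)m(G_n)$ in W at every sample size, and in $\mathcal M$ at size $n$. The factors are independent given the design, and $Em(G_n)=1$. Moreover,

$$\log m_n^{\mathcal M}(G_n)=\sum_i\{\log\cosh\xi(g_i)-c^{\mathcal M}(g_i,g_i)/2\}\ge-O_P(1),\tag{4.2}$$

by (i) and the inequality $\log\cosh x\ge x^2/2-x^4/12$.

Put $n_j=\Lambda^j$, $\delta_j=\varepsilon_{n_j}$ and $x_j=n_j\delta_j^2$. Choose integers $\Lambda$ and $j_0$ so large that $x_{j+1}\ge10x_j$ and $\delta_j\ge20\delta_{j+1}$ for $j\ge j_0$. Take

$$\pi\propto\sum_{j\ge j_0}(\pi_j+\tilde\pi_j),\qquad\pi_j=e^{-x_j}\nu_{n_j},\qquad\tilde\pi_j=e^{-x_j}(\log n_j)^{-2}\,\tilde\nu_{n_j}*G_{n_j}.$$

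Three estimates hold in both models as $j\to\infty$:

$$m_t(\pi_j)\ge e^{-x_j-3t\delta_j^2}\ \text{ with probability tending to }1,\quad t\sim n_j;\tag{4.3}$$

$$\sum_{i>j}m_t(\pi_i+\tilde\pi_i)=O_P(e^{-10x_j});\tag{4.4}$$

$$\sum_{i<j}m_t(\pi_i)=O_P(e^{-20t\delta_j^2}),\quad t\ge n_j.\tag{4.5}$$

For (4.3), use Jensen's inequality and note that $\int\ell_t\,d\nu_{n_j}$ has mean at least $-2t\delta_j^2$ and variance $O(t\delta_j^2)$. Estimate (4.4) is Markov's inequality.

For (4.5), functions in $\Omega_M$ with small $L_2$ norm are uniformly small, so they satisfy $Ee^{\ell_t(h)/2}\le e^{-t\|h\|^2/9}$. In D we need this only for constants. Summing over the support gives $Em_t(\pi_i)^{1/2}\le e^{-t\delta_i^2/40}$ when $j_0$ is large, and (4.5) follows. In W the factorization gives (4.5) for the $\tilde\pi_i$ too.

Consider W with $n_j\le t<n_{j+1}$. The terms with $i<j$ are negligible compared with $m_t(\pi_j)$. Those with $i>j+1$ are negligible compared with $m_t(\pi_{j+1})$. By (ii), $\tilde\pi_j$ and $\tilde\pi_{j+1}$ are also negligible. So the posterior concentrates on $\|\eta\|\le2\delta_j\preceq\varepsilon_t$.

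Now consider $\mathcal M$ with $t=n_j$. The sums in (4.4) and (4.5) are negligible compared with $m_t(\pi_j)$. By (iii) and (4.2), this in turn is negligible compared with $m_t(\tilde\pi_j)$. Only the $\tilde\pi_i$ with $i\le j$ remain, which proves (4.1). □

## 5. Example 1: Equispaced design

Here the two models differ through aliasing.

**THEOREM 3.** *Let $1/2<p<(1+\sqrt{17})/8$, and choose $a$ with $2p/(4p+1)<a<1-p$. There is a prior on $\Omega_M$ that has rate $n^{-a}=o(\rho_n)$ at $\theta=0$ in W and satisfies (4.1) in D.*

PROOF. Let $\nu_n$ be the point mass at the constant $n^{-a}$, and let $\tilde\nu_n$ be the point mass at $n^{-a}-\delta n^{-p}\cos(2\pi nx)$. With $k=\lceil\rho_n^{-1/p}\rceil=o(n)$, put $g_i=\delta\rho_nk^{-1/2}\psi_{i+1}$ for $i\le k$. The supports lie in $\Omega_M$ for a small fixed $\delta>0$.

Condition (i) of Lemma 4 holds because the cosine equals $1$ on the design and $n^2\rho_n^4/k\le1$. The ratio in (ii) is a likelihood ratio with mean $1$. Finally,

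$$\log\{m_n^D(\tilde\nu_n)/m_n^D(\nu_n)\}=\delta n^{1-a-p}+o_P(1),$$

which gives (iii). □

As $p\downarrow1/2$, the rate in W can be taken close to $n^{-1/2}$, whereas $\rho_n$ approaches $n^{-1/3}$.

## 6. Example 2: Random design

In this example, near ties between two candidate functions expose the fluctuations of the design.

**THEOREM 4.** *Let $1/2<p\le7/12$. There is a prior on $\Omega_M$ that has rate $\varepsilon_n=n^{-7/20}(\log n)^{-1/6}=o(\rho_n)$ at $\theta=0$ in W and satisfies (4.1) in R.*

We first need a fact about near ties. Put

$$A=n^{1/10},\qquad L=\lfloor n^{1/20}\rfloor,\qquad S=\lceil A(\log n)^{-1/3}\rceil.$$

**PROPOSITION 1.** *Let $V_i\sim N(-a_i^2/2,a_i^2)$, $i\le L$, be independent. Suppose $|a_i^2-a^2|\le\log n$ for some $a\sim A$. Put $T_{ij}=e^{(V_i+V_j)/2}/\sum_le^{V_l}$.*

(a) *There are disjoint events, one for each pair $i<j$, on which $T_{ij}\ge1/3$. Each has probability $\succeq\sqrt{\log n}/(AL^2)$.*

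(b) *$\sum_{i<j}T_{ij}\le Y+Y^2$ for a variable $Y\ge0$ with $EY\preceq(\log n)/A$.*

PROOF. On $[-2\log n,2\log n]$, the density of $U_i=(V_i+a^2/2)/a$ is within a factor $2$ of the standard normal density $\varphi$. Let $z$ be the upper $1/L$ normal quantile, so that $z\sim\sqrt{\log n}$ and $\varphi(z)\sim z/L$.

For (a), take the event that $z\le U_i\le z+1/z$, that $U_i\le U_j\le U_i+1/a$, and that all other $U_l$ are below $z-1/z$. Its probability is $\succeq L^{-1}\cdot z/(aL)$. On this event $|V_i-V_j|\le1$, and the other terms of the denominator total at most $Le^{-a/z}e^{V_i}=o(e^{V_i})$.

For (b), let $Y$ be the sum of $e^{(V_i-\max_lV_l)/2}$ over all indices except the maximizer. Condition on $x=\max_{l\ne i}U_l$. We may ignore the event $|x|>\log n$, whose probability is smaller than any power of $n$. Otherwise,

$$E\big[e^{-a(x-U_i)/2};\,U_i<x\big]\preceq\frac{\varphi(x)}a\preceq\frac{\log n}a\,P(U_i>x).$$

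Average over $x$ and sum over $i$. The probabilities on the right add to $1$. □

PROOF OF THEOREM 4. Place $2SL$ symmetric tent functions with disjoint supports in $[0,1/2]$, each of squared norm $A^2/n$. Half are *narrow*, with width $n^{-3/5}(\log n)^{-1/4}$. Half are *wide*, with width $n^{-1/5}$. Divide each kind into $S$ groups of $L$ tents.

To draw from $\nu_n$, select one wide group uniformly and take the average of a uniformly chosen pair of its tents. Then add one uniformly chosen tent from each of the other $2S-1$ groups. Define $\tilde\nu_n$ in the same way, but selecting a narrow group. There are $\exp\{O(S\log n)\}$ outcomes, each of squared norm $(2+o(1))\varepsilon_n^2$. Let the $g_i$ be $k=\lceil\rho_n^{-1/p}\rceil$ tents of equal width and height $\delta\rho_n$ that fill $[1/2,1]$.

A combination $h$ of disjoint tents of width at least $w$ has $\|h'\|\preceq\|h\|/w$. By Hölder's inequality, $\sum j^{2p}\hat h_j^2\preceq\|h\|^2w^{-2p}$. This is $O((\log n)^{-1/24})$ under $\nu_n$ and $\tilde\nu_n$, and $O(\delta^2)$ under $G_n$. So the supports lie in $\Omega_M$ for small $\delta$. Condition (i) of Lemma 4 follows from disjointness and $Ec^R(g_i,g_i)^2\preceq\rho_n^4(n/k)^2$.

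For the tents $f_1,\dots,f_L$ of a group, let $V_i$ be the log-likelihood ratio of $f_i$ and let $a_i^2=c(f_i,f_i)$. The log-likelihood ratio of $(f_i+f_j)/2$ is $(V_i+V_j)/2+(a_i^2+a_j^2)/8$. Hence

$$\frac{m(\tilde\nu_n)}{m(\nu_n)}=\frac{\sum_{\text{narrow groups}}\sum_{i<j}T_{ij}\,e^{(a_i^2+a_j^2)/8}}{\sum_{\text{wide groups}}\sum_{i<j}T_{ij}\,e^{(a_i^2+a_j^2)/8}}.\tag{6.1}$$

Given the design, the $V_i$ of all the tents are independent.

In W at sample size $t\sim n$, all $a_i^2$ equal $A^2t/n$ and the exponential factors cancel. By Proposition 1(b), the sum of the variables $Y$ over $S$ groups is $O_P((\log n)^{2/3})$. To obtain the bound required in (ii), note that the proof of (b) gives the factor $1+|x|$ in place of $\log n$, and that $|x|\le C\sqrt{\log n}$ outside an event of probability $O(n^{-2})$. Thus this sum is in fact $O_P((\log n)^{1/6})$, and the numerator is $O_P(\log n)$. Since $S\sqrt{\log n}/A\to\infty$, Proposition 1(a) shows that the denominator is at least $1/3$ with probability tending to $1$. This proves (ii).

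In R, $a_i^2=\sum_lf_i(X_l)^2$ has mean $A^2$. Its variance is of order $(\log n)^{1/4}$ for a narrow tent and $n^{-2/5}$ for a wide one, and its summands are $O(n^{-1/6})$. By Bernstein's inequality, with probability tending to $1$ we have $|a_i^2-A^2|\le\log n$ for all narrow tents and $|a_i^2-A^2|\le1$ for all wide ones. As above, the denominator of (6.1) is $e^{A^2/4}O_P(\log n)$.

Call a narrow tent *good* if $a_i^2\ge A^2+(\log n)^{1/9}$. By the central limit theorem, one tent is good with probability tending to $1/2$, and two given tents are both good with probability tending to $1/4$. So the proportion of good tents in a given group tends to $1/2$ in probability. By Markov's inequality, with probability tending to $1$ at least half the narrow groups contain at least $L/3$ good tents.

Given such a design, Proposition 1(a) shows that some pair of good tents has $T_{ij}\ge1/3$, with probability tending to $1$. The numerator of (6.1) is then at least $\frac13\exp\{A^2/4+(\log n)^{1/9}/4\}$. This proves (iii). □

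## 7. Discussion

Theorems 2, 3 and 4 together show that (1.1) is necessary and sufficient among $p>1/2$. For $7/12<p<(1+\sqrt{17})/8$, every regular posterior rate in white noise carries over to random design, but some do not carry over to the regular grid.

There is no conflict with asymptotic equivalence. At a fixed $\theta$, the posterior is decided by sets of exponentially small prior mass. Such sets have almost no effect on the Bayes risks that equivalence preserves.

Our counterexamples concern pointwise rates faster than the minimax estimation rate. Theorem 2 compares different sample sizes, so it does not cover priors that change with $n$. We have not determined the threshold for Hölder balls under random design.

## APPENDIX: TECHNICAL PROOFS

We prove Lemma 3. Put $k=\rho^{-1/p}\ge n^{1/5}$, so that $n=\sigma k^{2p+1/2}$ with $\sigma\ge1$. Let $U=k^{1/2-2p}$, and let $J\sim k^{13/10}$ be a power of two. Since $p>7/12$,

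$$\sqrt J\,U\preceq k^{-1/60},\qquad nk^{1-2p}J^{-2p}+\sqrt n\,J^{1/2-2p}\preceq\sigma k^{-1/60},\qquad J/n\preceq k^{-1/3}.\tag{A.1}$$

Below, $l$ and $m$ are powers of two not exceeding $J$. Let $\mathcal D_m$ be the partition of $[0,1]$ into $m$ equal intervals. Let $P_m$ be the projection on the space $V_m$ of corresponding step functions. For $I\in\mathcal D_m$, let $\|\cdot\|_I$ be the $L_2(I)$ norm, $e_I=\sqrt m\,1_I$, and $\chi_I$ the Haar function with $|\chi_I|=e_I$. Only Haar functions with $m<J$ occur.

We write $f=P_Jh$. Let $Z$ be white noise, so that $\xi=\sqrt n\,Z$ in W. Let the $\beta_I$ be standard normals, independent of each other and of $Z$, and put $B_m=\sum_{I\in\mathcal D_m}\beta_I\chi_I$.

Random bounds written with $\lesssim$ come from Theorem 1 or from maxima of polynomially many Gaussian variables and centered Gaussian quadratic forms. They fail with probability smaller than any power of $n$. The quantities being bounded have second moments bounded by a power of $n$, so we ignore these events in expectations.

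Let $\mathcal C_k$ be the class of $f\in V_J$ with $\|f\|\le Ck^{-p}$ and $\|f-P_lf\|\le Cl^{-p}$ for all $l$. For $h\in H$ with $\|h\|\le\rho$, the Fourier expansion gives

$$\|h\|_\infty\preceq k^{1/2-p},\qquad\|h-P_lh\|\le\sup_{|t|\le1/l}\|h(\cdot+t)-h\|\preceq l^{-p}.\tag{A.2}$$

In particular $P_Jh\in\mathcal C_k$. The class $\mathcal C_k$ is preserved by any map that fixes $0$, is 1-Lipschitz in $L_2$, and sends each $V_l$ into itself.

**LEMMA 5.** *For $m<J$, let $\Gamma_m(f,g)=\sum_{I\in\mathcal D_m}\{Z(\chi_If)Z(\chi_Ig)-(\chi_If,\chi_Ig)\}$. Uniformly over $f,g\in\mathcal C_k$,*

$$\sum_I|(\chi_I,fg)|\preceq U,\qquad|Z(fg)|\lesssim U,\qquad|Z(B_mfg)|\lesssim\sqrt m\,U,\qquad|\Gamma_m(f,g)|\lesssim\sqrt J\,U.$$

PROOF. Suppose a bilinear form satisfies $|\Phi(f,g)|\le\Lambda\sqrt l\,\|f\|\|g\|$ on each $V_l$. Telescoping $\Phi(P_lf,P_lg)$ over $l$ gives, on $\mathcal C_k$,

$$|\Phi(f,g)|\preceq\Lambda\sum_l\sqrt l\,k^{-p}\min(k^{-p},l^{-p})\preceq\Lambda U.$$

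For $\sum_I\pm(\chi_I,fg)$, with any signs, we may take $\Lambda\preceq1$, since only levels $m<l$ contribute. For the next two forms, bound $Z(e_A)$ and $Z(B_me_A)$ over $A\in\mathcal D_l$. This gives $\Lambda\lesssim1$ and $\Lambda\lesssim\sqrt m$.

For $l\le m$, the form $\Gamma_m$ is diagonal in the basis $e_A$, with entries $l\sum_{I\subset A}\{Z(\chi_I)^2-1\}$ of size $\lesssim\sqrt{lm}$. For $l>m$ we have

$$|Z(\chi_If)|\lesssim\sqrt l\int|\chi_If|\le\sqrt l\,\|f\|_I,\qquad f\in V_l.\tag{A.3}$$

In both cases $\Lambda\lesssim\sqrt J$. □

In W, integration by parts gives

$$E\langle\Theta Z(g)-\partial_g\Theta\rangle=\sqrt n\,E\langle\Theta\cdot(g,h_1+\dots+h_j-jh_{j+1})\rangle.\tag{A.4}$$

Here $g\in L_2$ may depend on $h_1$, $\Theta$ may depend on $h_1,\dots,h_j$ and $Z$, and $\partial_g$ is the derivative in $Z$ in direction $g$. We use this to bound the spread of an arbitrary posterior. Fix $m$ and put

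$$g_i=f_i-P_mf_i,\qquad u=f_1-f_2,\qquad v=g_1-g_2,\qquad U_m=\max(k,m)^{1/2-2p}.$$

**LEMMA 6.** *In W, for any prior on $\{h\in H;\|h\|\le\rho\}$,*

$$E\Big\langle\sum_{I\in\mathcal D_m}\|f_1\|_I\|u\|_I^2\Big\rangle\lesssim\frac U{\sqrt{nm}},\qquad E\Big\langle\sum_{I\in\mathcal D_m}\|g_1\|_I\|v\|_I^2\Big\rangle\lesssim\frac{U_m}{\sqrt{nm}}.$$

*In particular, taking $m=J$, we have $E\langle\int|f_1|u^2\rangle\lesssim U/\sqrt n$.*

PROOF. Let $T(f)=(P_mf^2)^{1/2}f$. Both factors are in $\mathcal C_k$, so $|Z(T(f))|\lesssim U$. By (A.4) and symmetry,

$$E\langle Z(T(f_1))\rangle=\tfrac12\sqrt n\,E\langle(T(f_1)-T(f_2),u)\rangle.$$

In any Hilbert space, $(\|x\|x-\|y\|y,x-y)\ge\frac12(\|x\|+\|y\|)\|x-y\|^2$. Applying this on each $I$ proves the first bound. For the second, repeat the argument with $g_i\in\mathcal C_{\max(k,m)}$, noting that $T(g_i)$ lies in $V_J$ and is orthogonal to $V_m$. □

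PROOF OF LEMMA 3. The function $\Psi(\lambda)=E\log\int e^{\ell_n+\lambda1_F}d\mu$ is convex, with derivative $\Pi_n(\lambda)$. Therefore

$$\Pi_n(\lambda)\le\{\Psi(\lambda+\tau)-\Psi(\lambda)\}/\tau\le\Pi_n(\lambda+\tau).$$

Call a function of $\lambda$ *negligible* if, for some fixed $\gamma>0$, it is the sum of a function bounded by $Cn^{-\gamma}\sigma$ and a function with Lipschitz constant $Cn^{-\gamma}$. It suffices to show that $\Psi^R-\Psi^W$ is negligible. We pass from R to W in four steps.

STEP 1. *Binning the design.* Replace the terms $(hh')(X_i)$ of $c^R$ by $P_J(hh')(X_i)$, one at a time. In each replacement, interpolate linearly with $s=0$ at the binned end. By (2.1), the first derivative at $0$ has mean zero given the bin of $X_i$. By (2.2), the second derivative is at most $4E\langle\dot c_{12}^2\rangle$ in absolute value.

Let $\langle\cdot\rangle_*$ be the posterior average with the $i$th term omitted, and let $L(h)$ be the likelihood factor of that term. Jensen's inequality gives

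$$\langle\dot c_{12}^2\rangle\le\langle\dot c_{12}^2L(h_1)L(h_2)L(h_3)^{-2}\rangle_*.$$

The covariance of the $i$th term is bounded, so the product of the $L$ factors has bounded mean given $X_i$. Also, $\langle\cdot\rangle_*$ is independent of $X_i$. Thus one replacement costs at most

$$C\sup_{h,h'}\|hh'-P_J(hh')\|^2\preceq k^{1-2p}J^{-2p},$$

by (A.2). The total is negligible by (A.1).

STEP 2. *Making the design Gaussian.* Let $t\in V_J$ be the histogram of the design, with integral $n$. With $f'=P_Jh'$, the covariance is now

$$n(h,h')+\int(t-n)ff'+\int(t-n)(h-f)(h'-f').$$

In Theorem 1 take $\beta_I=\int\chi_I\,d\mathbb B$, and put $B=\sum_{m<J}B_m$. The function $t-n-\sqrt nB$ has integral $0$ and Haar coefficients $\lesssim\sqrt J$. By Lemma 5, replacing $t-n$ by $\sqrt nB$ in the second term changes it by $\lesssim\sqrt JU$. Also $|t-n|\lesssim\sqrt{nJ}$, so the third term is $\lesssim\sqrt nJ^{1/2-2p}$.

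Let $\tilde\beta_I$ be $\beta_I$ truncated at $\pm\log n$. By (2.1) and (A.1), we may pass at negligible cost to

$$n(h,h')+\sqrt n\sum_I\tilde\beta_I(\chi_I,ff'),$$

which is a covariance for large $n$.

STEP 3. *Restoring the noise variance.* Put $Q_I(h)=\frac12\sqrt n(\chi_I,f^2)$ and $\omega=1+n^{-1/2}\sum_I\alpha_I\chi_I$, where $|\alpha_I|\le\log n$. Let $\mathcal G(\alpha,\beta)$ be the value of $\Psi$ when $\ell_n$ is replaced by

$$\sqrt n\,Z(\sqrt\omega f+h-f)-\tfrac n2\|h\|^2-\sum_I\beta_IQ_I(h)$$

and only $Z$ is averaged. Step 2 ended at $E\mathcal G(\tilde\beta,\tilde\beta)$. We have

$$\partial_{\alpha_I}\mathcal G=\tfrac12\sqrt n\,E\langle(\chi_I,f_1^2-f_1f_2)\rangle,\qquad\partial_{\beta_I}\mathcal G=-E\langle Q_I\rangle.$$

These depend on $\alpha$ only through the variances of the independent normals $\sqrt{\omega(A)}Z(e_A)$, $A\in\mathcal D_J$. A further derivative in $\alpha_I$ therefore multiplies the integrand by the score

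$$\sum_{A\in\mathcal D_J}\frac{\chi_I(A)\{Z(e_A)^2-1\}}{2\sqrt n\,\omega(A)},$$

whose size is $\lesssim\sqrt{J/n}$. By Lemma 5,

$$\sum_I\big(|\partial_{\alpha_I}^2\mathcal G|+|\partial_{\alpha_I}\partial_{\beta_I}\mathcal G|\big)\lesssim\sqrt JU.$$

Differentiate $E\mathcal G(s\tilde\beta,\tilde\beta)$ in $s$, replace each resulting factor $\tilde\beta_I$ by $\beta_I$, and integrate by parts in $\beta_I$. The last display shows that passing to $E\mathcal G(0,\tilde\beta)$ is negligible. Now remove the truncation and change the sign of $\beta$. We are left with model W and the prior multiplied by $\exp\sum_I\beta_IQ_I$.

STEP 4. *Removing the factor in the prior.* There are $O(\log n)$ levels, and we remove them one at a time. Fix $m<J$, condition on the other levels still present, and absorb them into $\mu$. Sums over $I$ now run over $\mathcal D_m$. Let $\Psi_s$ correspond to the factor $\exp(s\sum_I\beta_IQ_I)$, $0\le s\le1$. Lemma 6 and (A.4) apply conditionally on $\beta$. Put

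$$z_I=Z(\chi_If_1),\qquad q_I^{(i)}=\tfrac12\sqrt n\,(\chi_I,(f_i-f_1)^2),\qquad q_I=q_I^{(2)}.$$

Then $Q_I(h_i)-Q_I(h_1)=\sqrt n(\chi_If_1,h_i-h_1)+q_I^{(i)}$. Integrating by parts in $\beta_I$ and then using (A.4) gives, for $\Theta=\Theta(h_1,\dots,h_j,Z)$,

$$E\beta_I\langle\Theta\rangle=sE\Big\langle\Theta z_I-\partial_{\chi_If_1}\Theta+\Theta\Big(\sum_{i\le j}q_I^{(i)}-jq_I^{(j+1)}\Big)\Big\rangle.\tag{A.5}$$

Since $(\chi_I,u^2)=(\chi_I,v(u+P_mu))$, we have $|q_I|\le\sqrt{nm}\,\|u\|_I\|v\|_I$. Lemma 6, (A.3) and Cauchy–Schwarz give

$$\sum_IE\langle|z_Iq_I|\rangle\lesssim\sqrt JU,\qquad\sum_IE\langle|q_I|^{3/2}\rangle\lesssim x_m\equiv(nm)^{1/4}(UU_m)^{1/2}.\tag{A.6}$$

We now bound $\Psi_1-\Psi_0$ in two ways.

*First bound.* By (A.4),

$$\partial_s\partial_\lambda\Psi_s=\sum_IE\beta_I\langle1_F(h_1)\{Q_I(h_1)-Q_I(h_2)\}\rangle=\sum_IE\beta_I\langle1_F(h_1)(z_I-q_I)\rangle.$$

By (A.5), the terms in $z_I$ total $sE\langle1_F(h_1)\{\Gamma_m(f_1,f_1)-\sum_Iz_Iq_I\}\rangle$.

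Split $q_I$ according to whether $|q_I|>1$. The large part contributes at most $E|\beta_I|\langle|q_I|^{3/2}\rangle$. For the small part, (A.5) with $j=2$ gives at most

$$E\big\langle|z_Iq_I|+|q_I|^{1/2}(|q_I|+2|q_I^{(3)}|)\big\rangle\le E\langle|z_Iq_I|+3|q_I|^{3/2}\rangle,$$

by Hölder's inequality. By Lemma 5 and (A.6), $\Psi_1-\Psi_0$ has Lipschitz constant $\lesssim\sqrt JU+x_m$.

*Second bound.* For $b>0$, define $K$ by $K(0)=0$ and $K'(y)=\max(-b,\min(y,b))$. Put $\bar K(y)=y^2/2-K(y)$. Split $Q_I$ accordingly in $\partial_s\Psi_s=\sum_IE\beta_I\langle Q_I\rangle$, and apply (A.5) to the part containing $K$. This gives

$$\partial_s\Psi_s=E\langle\bar X(f_1)+sX(f_1)\rangle-s\sqrt n\sum_IE\langle(\chi_I,K(f_1))\,q_I\rangle,\tag{A.7}$$

where

$$\bar X(f)=\sqrt n\,(B_m,\bar K(f)),\qquad X(f)=\sqrt n\sum_I(\chi_I,K(f))Z(\chi_If).$$

We have $|(\chi_I,K(f_1))|\le b\|g_1\|_I$ and $\|g_1\|_I\le\|f_1\|_I$. By Cauchy–Schwarz and Lemma 6, the last term of (A.7) is $\lesssim b(nUU_m)^{1/2}$ in absolute value.

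For the other terms we bound the derivative in $\lambda$. It is $E\langle1_F(h_1)\{X(f_1)-X(f_2)\}\rangle$ for $X$, and likewise for $\bar X$. In each case, expand about $f_1$ into a part linear in $u$ and a remainder.

For $\bar X$, (A.4) turns the linear part into $Z(B_m\bar K'(f_1))$. The map $y\mapsto b\bar K'(y)/y$ is 1-Lipschitz and vanishes at $0$. So Lemma 5 bounds this part by $\lesssim\sqrt mU/b$. Since $0\le\bar K''(y)\le|y|/b$, the remainder is

$$\lesssim b^{-1}\sqrt{nm}\int(|f_1|+|f_2|)u^2.$$

Its mean is also $\lesssim\sqrt mU/b$, by Lemma 6.

For $X$, the linear part is

$$\sqrt n\sum_I\Big\{z_I\,(\chi_IK'(f_1),u)+(\chi_I,K(f_1))\sum_{A\in\mathcal D_J}Z(e_A)(\chi_Ie_A,u)\Big\}.$$

Formula (A.4) turns it into

$$\Gamma_m(K'(f_1),f_1)+\sum_I(\chi_I,K(f_1))\sum_{A\in\mathcal D_J}\chi_I(A)\{Z(e_A)^2-1\}.$$

The inner sum has size $\lesssim\sqrt J$. Both $K'(y)$ and $K(y)/y$ are 1-Lipschitz and vanish at $0$, so Lemma 5 bounds the display by $\lesssim\sqrt JU$. Next, $|K''|\le1$, $|K'(y)|\le|y|$ and (A.3) show that the remainder is

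$$\lesssim\sqrt{nmJ}\sum_I(\|f_1\|_I+\|f_2\|_I)\|u\|_I^2.$$

Its mean is $\lesssim\sqrt JU$ by Lemma 6.

Choose $b$ so that $\sqrt mU/b=b(nUU_m)^{1/2}/\sigma$, and call the common value $y_m$. Then $\Psi_1-\Psi_0$ is the sum of a function of size $\lesssim\sigma y_m$ and a function with Lipschitz constant $\lesssim\sqrt JU+y_m$.

*Combining the bounds.* For $m\le k$ we have $y_m^2\le k^{7/4-3p}$. For $m>k$,

$$x_m^2=\sigma^{1/2}k^{7/4-3p}(m/k)^{1-2p},\qquad y_m^2=\sigma^{-1/2}k^{7/4-3p}(m/k)^{3/4-p}.$$

The product of these is $k^{2(7/4-3p)}(m/k)^{7/4-3p}$. Since $p>7/12$, the exponent $7/4-3p$ is negative. Hence $\min(x_m^2,y_m^2)\le k^{7/4-3p}$ at every level. Using the better bound at each level and summing shows that Step 4 is negligible. □

## REFERENCES

BARRON, A., SCHERVISH, M. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

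BROWN, L. D., CAI, T. T., LOW, M. G. and ZHANG, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

CARMONA, P. and HU, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 215–222.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

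NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

REISS, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

SHEN, X. and WASSERMAN, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer, Berlin.

YOO, W. W., RIVOIRARD, V. and ROUSSEAU, J. (2018). Adaptive supremum norm posterior contraction: Wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909.
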